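# The Randomness Required for Zero-Delay Lossy Coding of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random bits a zero-delay code needs in order to match the best scalar quantizer on every bounded individual sequence. The channel alphabet has a fixed size $M\ge2$, the distortion is squared error, and the sequence does not depend on the random bits. A scheme that reads $b(n)$ fair bits during the first $n$ samples can be almost surely universal if and only if $\sum_n 2^{-b(n)}/n<\infty$. The threshold is thus about $\log\log n$ bits. With $b$ bits and a known length $n$, the minimax expected distortion redundancy is $2^{-b}+n^{-1/2}$, up to logarithmic factors. If redundancy $n^{-\alpha}$, where $0<\alpha<1/3$, is required only at time $n$ and with probability $0.9$, then $(\alpha/2+o(1))\log n$ bits are necessary and sufficient for sequences in $[0,1]$. Under the same criterion, $\log\log n+O(1)$ bits suffice for every fixed finite source alphabet, and are necessary for some alphabet of $M+2$ letters. Only the encoder randomizes in our constructions, while the converses allow common randomization. Both $\log\log n$ thresholds also hold for prediction with a fixed number of experts.

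**Index Terms:** Lossy source coding, scalar quantization, individual sequences, randomness complexity, sequential prediction.

## 1 Introduction

A zero-delay code must reproduce each source sample before the next one arrives. Linder and Lugosi [1] showed that such a code can perform asymptotically as well as the best scalar quantizer chosen in hindsight, whatever the bounded input sequence. Their scheme is randomized, and they regarded its use of common randomization as a weakness. They noted that a single uniform variable, reused at every step, gives the same expected distortion, but warned that the actual distortion may then be unstable. For almost sure convergence they used a fresh variable at every step.

Later work improved the redundancy $n^{-1/5}\log n$ of [1]. Weissman and Merhav [2] obtained $n^{-1/3}\log n$ with a deterministic decoder. György, Linder, and Lugosi [3] gave efficient algorithms and a lower bound of order $n^{-1/2}$, which György and Neu [4] attained within a logarithmic factor. All these schemes keep drawing random numbers as they run. Some randomization is to be expected, since Cover [5] showed that it is indispensable in binary prediction. For a finite source alphabet and a known length, Newman's sampling argument [6] reduces the randomness of any scheme to $O(\log n)$ bits with little change in its expected distortion. To our knowledge, the amount that is actually necessary has not been determined, either for coding or for prediction.

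In this paper we determine this amount. Theorem 1 is an exact test for almost sure universality. It shows that the instability anticipated in [1] occurs precisely when a certain series diverges. Theorems 2–4 give the number of bits needed for a polynomial rate of convergence, and the answer depends strongly on the mode of convergence. On a finite alphabet, an expected redundancy $n^{-\alpha}$ costs about $\alpha\log n$ bits. For $\alpha<1/3$, the same redundancy with probability $0.9$ at a given time costs only $\log\log n+O(1)$ bits.

We regard a scheme with $b$ bits as a team of $2^b$ deterministic codes, as Cosson and Massoulié [7] do for metrical task systems. The encoder simulates the whole team and coordinates its members. The main new construction, Proposition 2, concentrates the unavoidable rounding losses on logarithmically many members. The matching converse, Lemma 4, shows that a smaller team cannot protect most of its members. The transmission of quantizers in block headers is taken from [2], and the doubling argument from [1].

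## 2 Problem Formulation and Results

Fix $M\ge2$. Logarithms are to base 2, and $c,C$ denote positive constants that depend only on $M$ and may change from line to line. Let $\omega=(\omega_1,\omega_2,\ldots)$ be independent fair bits. A *budget* is a nondecreasing function $b$ with nonnegative integer values. A zero-delay scheme of rate $\log M$ with budget $b$ is given by
$$
y_i=f_i(x^i,\omega^{b(i)})\in\{1,\ldots,M\},\qquad \widehat x_i=g_i(y^i,\omega^{b(i)})\in[0,1],
$$
where $x_1,x_2,\ldots\in[0,1]$ is a fixed source sequence. The scheme is *private* if the $g_i$ do not depend on $\omega$. For a known length $n$, a *$b$-bit scheme* is one with constant budget $b$. Each of its $K=2^b$ *seeds* defines a deterministic code.

A *codebook* is a vector $q=(q_1\le\cdots\le q_M)$ in $[0,1]^M$. Write $d(q,x)=\min_j(x-q_j)^2$. When either argument of $d$ is replaced by a measure, we integrate with respect to it. The distortion redundancy is the random variable
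$$
\rho_n=\frac1n\sum_{i=1}^n(x_i-\widehat x_i)^2-\min_q\frac1n\sum_{i=1}^n d(q,x_i).
$$
Throughout, $\mathcal X_0\subset[0,1]$ is the set of $M+2$ points constructed in Lemma 2 in the Appendix, and $r_n=n^{-1/3}\log n$.

**Theorem 1** *Let $b$ be a budget.*

*(a) If $\sum_n2^{-b(n)}/n<\infty$, there is a private scheme with budget $b$ such that, for every source sequence, $\limsup_n\rho_n\le0$ almost surely.*

*(b) If $\sum_n2^{-b(n)}/n=\infty$, then for every scheme with budget $b$ there is a sequence over $\mathcal X_0$ on which $\limsup_n\rho_n\ge c$ for every $\omega$.*

Thus $\log\log n+(1+\epsilon)\log\log\log n$ bits suffice for every $\epsilon>0$, but not for $\epsilon=0$. The remaining theorems concern rates.

**Theorem 2** *(a) For $n\ge2$ and $b\ge1$,*
$$
c\left(2^{-b}+n^{-1/2}\right)\le\inf\ \sup_{x^n}E\rho_n\le C\left(b2^{-b}+n^{-1/2}\log^{3/2}n\right),
$$
*where the infimum is over $b$-bit schemes. The upper bound is attained by a private scheme.*

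*(b) Let $0<\alpha<1/3$. If $b(n)\ge\alpha\log n+2\log\log n$ for all large $n$, some private scheme with budget $b$ has $\rho_n\le O(n^{-\alpha})$ almost surely on every sequence. If $\liminf_n2^{b(n)}n^{-\alpha}=0$, then for every scheme with budget $b$ there is a sequence on which $\limsup_nn^\alpha\rho_n=\infty$ with probability at least $1/2$.*

**Theorem 3** *Let $n\ge2$.*

*(a) For all integers $N\ge2$ and $0\le b\le\log n$, there is a private $b$-bit scheme such that, for all $x^n\in[0,1]^n$,*
$$
\Pr\{\rho_n>C(N^{-2}+r_n)\}\le CN2^{-b}\log n .
$$
*(b) For every $b$-bit scheme there is an $x^n\in[0,1]^n$ on which every seed has $\rho_n\ge c4^{-b}-\sqrt{2b/n}$.*

**Theorem 4** *Let $n\ge2$ and $K=2^b$.*

*(a) For every finite $\mathcal X\subset[0,1]$ and $K\le n$, there is a private $b$-bit scheme such that, for all $x^n\in\mathcal X^n$,*
$$
\Pr\{\rho_n>Cr_n\}\le C|\mathcal X|2^{-b}\log n .
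$$
*(b) If $n\ge C16^K$, then for every $b$-bit scheme there is an $x^n\in\mathcal X_0^n$ with $\Pr\{\rho_n\ge c4^{-K}\}\ge1/4$.*

These bounds give the following numbers of bits, necessary and sufficient for redundancy of order $n^{-\alpha}$.

| Criterion | Source alphabet | Range | Number of bits |
|---|---|---|---|
| In expectation | $[0,1]$ | $0<\alpha<1/2$ | $\alpha\log n+O(\log\log n)$ |
| Almost surely | $[0,1]$ | $0<\alpha<1/3$ | $\alpha\log n+O(\log\log n)$ |
| With probability $0.9$ at time $n$ | $[0,1]$ | $0<\alpha<1/3$ | $\frac\alpha2\log n+O(\log\log n)$ |
| With probability $0.9$ at time $n$ | finite, containing $\mathcal X_0$ | $0<\alpha<1/3$ | $\log\log n+O(1)$ |

We prove the direct parts here and the converses in Section 3. We use the standard bound for exponential weighting [8, Theorem 2.2]. If $\ell_1,\ell_2,\ldots$ map a finite set $\mathcal G$ into $[0,1]$ and $\pi_t(q)\propto\exp(-\eta\sum_{s<t}\ell_s(q))$, then
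$$
\sum_{s\le t}\ell_s(\pi_s)\le\min_{q\in\mathcal G}\sum_{s\le t}\ell_s(q)+\frac{\ln|\mathcal G|}{\eta}+\frac{t\eta}{8},\tag{1}
$$
where $\ell_s(\pi)$ is the mean of $\ell_s$ under $\pi$.

**Construction of block schemes**

Fix $n\ge2$, and let $\mathcal G$ be the set of codebooks whose entries are multiples of $1/n$. Since
$$
|d(q,x)-d(q',x)|\le2\max_j|q_j-q_j'|,\tag{2}
$$
restricting codebooks to $\mathcal G$ costs at most $1/n$ per sample. A member of $\mathcal G$ can be named by a header of $h=M\lceil\log_M(n+1)\rceil$ channel symbols.

Divide time into $T=\lfloor n/\tau\rfloor$ blocks of length $\tau=\lceil n^{1/3}\rceil$, followed by a remainder. Let $\ell_t(q)$ be the average of $d(q,x_i)$ over block $t$, and let $\pi_t$ be as in (1) with $\eta=\sqrt{\ln|\mathcal G|/T}$.

For each seed $k$ we shall choose a codebook $q^{k,t}\in\mathcal G$ as a function of the blocks preceding $t$. The encoder with seed $k$ names $q^{k,t}$ in a header and quantizes the rest of block $t$ with it. During headers and the remainder the decoder outputs $1/2$. It never needs to know $k$.

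Put
$$
E_{k,t}=\sum_{s\le t}\left(\ell_s(q^{k,s})-\ell_s(\pi_s)\right).
$$
The headers cost at most $Th$ in total, and an incomplete block costs at most $\tau$. By (1), seed $k$ therefore satisfies
$$
m\rho_m\le\tau E_{k,\lfloor m/\tau\rfloor}+Cnr_n\qquad\text{for all }m\le n.\tag{3}
$$

The first way of choosing the codebooks keeps most seeds good at all times. It is essential that the number of exceptions does not grow with $K$.

**Proposition 1** *For $n\ge2$, $K\le n$, and $\epsilon\ge r_n$, there is a block scheme with $K$ seeds such that, for every $x^n$, all but at most $C/\epsilon$ seeds satisfy $m\rho_m\le C\epsilon n$ for all $m\le n$.*

**Proof of Theorem 1(a) and the direct part of Theorem 2(b)** Suppose that $\epsilon_j\ge r_{2^j}$ and
$$
\sum_{j\ge1}2^{-b(2^j)}/\epsilon_j<\infty.\tag{4}
$$
Encode the samples $2^j\le i<2^{j+1}$ by Proposition 1 with $\epsilon=\epsilon_j$. As the seed use the first $\min\{b(2^j),j\}$ bits of $\omega$, so that the same bits are reused in all later segments.

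The seed is exceptional in segment $j$ with probability at most $C(2^{-b(2^j)}+2^{-j})/\epsilon_j$, which is summable. The Borel–Cantelli lemma, which needs no independence, shows that almost surely this happens only finitely often. The minimum distortions of the segments add up to at most the minimum distortion of their union. Hence, almost surely,
$$
n\rho_n\le O(1)+C\sum_{j\le\log n}2^j\epsilon_j .
$$

Under the hypothesis of Theorem 1(a), $\sum_j2^{-b(2^j)}<\infty$ by Cauchy condensation. Then
$$
\epsilon_j=\max\Big\{r_{2^j},\Big(\sum_{i\ge j}2^{-b(2^i)}\Big)^{1/2}\Big\}
$$
satisfies (4) and tends to zero. For Theorem 2(b) take $\epsilon_j=\max\{r_{2^j},2^{-\alpha j}\}$. □

**Proof of Proposition 1** Put $\eta=T^{-1/2}$, $\sigma=\epsilon T+\sqrt T\ln K$, and
$$
\psi(u)=\eta^{-1}\ln\left(1+e^{\eta(u-\sigma)}\right).
$$
We have $0\le\psi'\le1$ and $\psi''\le\eta\psi'\le\eta^2\psi$. In particular $\psi(u+1)\le e\psi(u)$, so for $|r|\le1$,
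$$
\psi(u+r)\le(1+2/T)\psi(u)+r\psi'(u).
$$

Retire seed $k$ as soon as $E_{k,t}>2\sigma$. Let $\Psi_t=\sum_k\psi(E_{k,t})$, with the term of a retired seed frozen at its value on retirement. Before block $t$, give each unretired seed the weight $w_k=\psi'(E_{k,t-1})$ and each retired seed the weight zero. Lemma 1(a) in the Appendix supplies codebooks such that, whatever the block contains,
$$
\sum_kw_k\left(\ell_t(q^{k,t})-\ell_t(\pi_t)\right)\le2M.
$$
Thus $\Psi_t\le(1+2/T)\Psi_{t-1}+2M$. Since $\Psi_0\le K\sqrt Te^{-\eta\sigma}\le T$, we get $\Psi_T\le e^2(2M+1)T$.

A retired seed contributes at least $\sigma\ge\epsilon T$ to $\Psi_T$, so at most $C/\epsilon$ seeds retire. The others satisfy the claim by (3). □

If only the performance at time $n$ matters, far fewer exceptions are needed. We state the result for general actions.

**Proposition 2** *In each of $T$ rounds, a distribution on at most $N$ actions is announced, each of $K$ players chooses one of these actions, and then losses in $[0,1]$ are revealed. Let $E_k$ be the total loss of player $k$ minus the total mean loss under the announced distributions. There is a deterministic joint strategy under which all but at most $1+2N\ln(2KNT)$ players have*
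$$
E_k\le4\sqrt{T\ln(2K)} .
$$

**Proof of Theorems 3(a) and 4(a)** For Theorem 3(a), use Lemma 1(b) to replace each $\pi_t$ by a distribution on $N$ codebooks, at a cost of $C/N^2+1/n$ per sample. For Theorem 4(a), Carathéodory's theorem gives a distribution on $N=|\mathcal X|+1$ codebooks with the same mean distortion as $\pi_t$ at every point of $\mathcal X$. In both cases apply Proposition 2 with the seeds as players, and use (3). The claims are trivial if $N>n$. Otherwise the number of exceptions is at most $CN\log n$. □

**Proof of Proposition 2** We want a weighted average of the players' actions to reproduce the announced distribution almost exactly. This is possible if the weights include a geometric progression. We maintain such a progression by letting a few players run up debts, which are counted at reduced weights.

Put $\eta=\frac12\sqrt{\ln(2K)/T}$. We may assume $\eta\le1/4$, as the claim is trivial otherwise. In a given round let $e_k$ be the loss of player $k$ minus the mean loss, and let $r_k=e_k-4\eta\in[-2,1]$. The running sum of the $r_k$ is kept in the form $u_k+v_k$, where $v_k\ge0$ is the *debt*. Initially $u_k=v_k=0$.

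Define
$$
\lambda_i=\frac{(1+1/N)^i}{NT},\qquad\text{so that}\qquad\sum_{j<i}\lambda_j=N(\lambda_i-\lambda_0).\tag{5}
$$
Some players stand on a *ladder*, one on each of the rungs $0,\ldots,L-1$. The player on rung $i$ has weight $w_k=\lambda_i$. A player off the ladder has no debt and has weight $w_k=e^{\eta u_k}$. The ladder is initially empty, and each round has three steps.

*Step 1.* Remove from the ladder all players with zero debt, and move the others down to close the gaps. Then, while some player off the ladder has $e^{\eta u_k}\ge\lambda_L$, put that player on rung $L$ and increase $L$ by one. After this step every weight is less than $\lambda_L$.

*Step 2.* Let $\pi$ be the announced distribution, and give action $a$ the capacity $\pi(a)\sum_kw_k$. Take the players in decreasing order of weight. Assign each to an action with the largest remaining capacity, and subtract the player's weight from that capacity.

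*Step 3.* After the losses are revealed, add $r_k$ to $u_k$ if player $k$ is off the ladder, and to $v_k$ otherwise. If $v_k$ becomes negative, add it to $u_k$ and reset it to zero.

Every player on the ladder satisfies $w_k\le e^{\eta u_k}$ at Step 2. Indeed, this holds on entry, and moving down lowers $w_k$. Moreover, $u_k$ changes only when the debt is reset to zero, after which the player is removed.

We first analyze Step 2. Consider the moment when player $k$ is assigned, and let $i\le L$ be the least index with $w_k\le\lambda_i$. The players on rungs $0,\ldots,i-1$ are lighter, so they are still unassigned. The remaining capacities add up to the total unassigned weight. By (5), the largest of them is at least $\lambda_i-\lambda_0\ge w_k-\lambda_0$. Hence no capacity is ever exceeded by more than $\lambda_0$, and
$$
\sum_kw_ke_k\le N\lambda_0=1/T.\tag{6}
$$

Now consider the potential
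$$
\Psi=\sum_ke^{\eta u_k}+\eta\sum_kw_kv_k .
$$
Step 1 does not increase $\Psi$. We claim that Step 3 increases the contribution of player $k$ by at most $\eta w_kr_k+4\eta^2w_k=\eta w_ke_k$. Off the ladder this follows from $e^y\le1+y+y^2$ for $|y|\le1$. On the ladder the increase is $\eta w_kr_k$, unless $y=v_k+r_k<0$. In that case $-2\le y<0$, and the increase is
$$
-\eta w_kv_k+e^{\eta u_k}(e^{\eta y}-1)\le-\eta w_kv_k+w_k(e^{\eta y}-1)\le\eta w_kr_k+4\eta^2w_k .
$$

By (6), $\Psi\le K+\eta\le2K$ at all times, and so $e^{\eta u_k}\le2K$ for all $k$. An occupied rung must have $\lambda_i\le2K$, which gives $L\le1+2N\ln(2KNT)$. Every player off the ladder at the end has
$$
E_k=u_k+4\eta T\le\frac{\ln(2K)}\eta+4\eta T=4\sqrt{T\ln(2K)}.\qquad\square
$$

**Proof of the upper bound in Theorem 2(a)** To go below $n^{-1/3}$, we let different seeds use different block lengths. Let $\tau$ be the largest power of two not exceeding $\sqrt{n\log n}$, and let $J=\min\{b,\log\tau\}$. For $j=1,\ldots,J$, let *tier* $j$ consist of $K2^{-j}$ seeds, which use blocks of length $\tau2^{-j}$. The remaining $K2^{-J}$ seeds are idle. A preamble of $h$ symbols tells the decoder the tier, and time is counted from the end of the preamble.

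Let $\pi_t$ be the exponential weights on $\mathcal G$, updated after every sample with $\eta=1/\tau$. As in [4], we exploit their slow variation:
$$
\pi_t\ge e^{-(t-s)/\tau}\pi_s\qquad\text{for }s\le t.
$$
Given $t$, let $t_j$ be the first instant of the tier-$j$ block that contains $t$. Define
$$
\nu_j=(1-2^{-j})\pi_{t_j}-(1-2^{1-j})\pi_{t_{j-1}},
$$
where the second term is absent for $j=1$. We have $0\le t_j-t_{j-1}\le\tau2^{-j}$ and $(1-2^{-j})^2\ge1-2^{1-j}$. Hence $\nu_j$ is a nonnegative measure of mass $2^{-j}$. It is known to the encoder at the start of the block, and
$$
\sum_{j\le J}\nu_j=(1-2^{-J})\pi_{t_J}\le\pi_t .
$$

Choose the codebooks of tier $j$ by applying Lemma 1(a) to $2^j\nu_j$ with unit weights, and send them in headers. If a block is too short for its header, we count all of it as header. Apart from headers, the distortion at time $t$, averaged over the seeds, is at most
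$$
d(\pi_t,x_t)+2MJ/K+2^{-J}.
$$
The headers of each tier add at most $2h/\tau$ to the expected normalized distortion. By (1),
$$
E\rho_n\le\frac{\tau\ln|\mathcal G|}{n}+\frac1{8\tau}+\frac{h+1}n+\frac{2MJ}K+2^{-J}+\frac{2Jh}\tau,
$$
which has the stated order. □

## 3 Converse Results

For a fixed seed $k$, the past samples $x^{i-1}$ determine the $M$ possible decoder outputs at time $i$. These form a codebook $q^{k,i}$. For any distribution $\pi$ on codebooks, seed $k$ therefore has
$$
m\rho_m\ge R_k(m):=\sum_{i\le m}\left(d(q^{k,i},x_i)-d(\pi,x_i)\right).\tag{7}
$$
We may choose $x_i$ as a function of the codebooks of all the seeds, since the resulting sequence does not depend on $\omega$.

Lemma 2 provides two codebooks $A,B$, two distributions $\mu_1,\mu_{-1}$ on $\mathcal X_0$, a constant $c_0\in(0,1]$, and a *type* $a(q)\in\{-1,1\}$ for every codebook. Let $\pi^\theta$ give probabilities $(1+\theta)/2$ and $(1-\theta)/2$ to $A$ and $B$. The lemma implies that, for $z=\pm1$,
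$$
d(q,\mu_z)-d(\pi^\theta,\mu_z)\ge c_0z\,(a(q)-\theta).\tag{8}
$$
Given $g$ codebooks, take $\theta=0$ if $g$ is odd and $\theta=1/g$ if $g$ is even. Then $\sum_ka(q^k)-g\theta$ is an odd integer. Choosing $z$ to be its sign, we obtain
$$
\max_{x\in\mathcal X_0}\sum_{k=1}^g\left(d(q^k,x)-d(\pi^\theta,x)\right)\ge c_0.\tag{9}
$$

**Proof of Theorem 1(b)** Fix an integer $\beta\ge4/c_0$. By condensation, $\sum_j2^{-b(\beta^j)}=\infty$. Lay intervals of these lengths end to end around a circle of length one, starting at zero. The lengths are nonincreasing powers of two, so the $j$th interval is dyadic and corresponds to a binary word $s_j$ of length $b(\beta^j)$. The circle is covered infinitely often. Hence every $\omega$ has infinitely many of the $s_j$ as prefixes.

For $\beta^{j-1}<i\le\beta^j$, choose $x_i$ by (9) with $g=1$, against the codebook of seed $s_j$. Whenever $s_j$ is a prefix of $\omega$, (7) gives
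$$
\beta^j\rho_{\beta^j}\ge c_0(\beta^j-\beta^{j-1})-\beta^{j-1}\ge c_0\beta^j/2.\qquad\square
$$

**Proof of the lower bound in Theorem 2(a)** Applying (9) to all $K$ seeds at every step gives $E\rho_n\ge c_0/K$.

The term $n^{-1/2}$ is as in [3], and it also follows from (8). Draw the samples independently from $(\mu_1+\mu_{-1})/2$. No codebook has smaller mean distortion than $\pi^0$. The better of $A$ and $B$ improves on $\pi^0$ by $\frac12|\sum_i(d(A,x_i)-d(B,x_i))|$. The summands are bounded, centered, and nondegenerate, so this has expectation at least $c\sqrt n$. □

**Proof of the converse part of Theorem 2(b)** We construct the sequence in stages. Suppose that $n_0$ samples have been chosen. Take $n$ large with $Kn^{-\alpha}$ small, where $K=2^{\max\{b(n),1\}}$, and such that $\sigma=c_0n/(4K)\ge n_0+1$. Use (7) with $\pi=\pi^0$.

Call $K-1$ of the seeds active, and choose each new sample by (9) against the active seeds. Whenever an active seed has $R_k\ge\sigma$, deactivate it together with one other active seed, if there is one. The number of active seeds stays odd until it is zero.

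Consider the sum of the $R_k$ over the initially active seeds, with each term frozen on deactivation. It starts above $-Kn_0$, increases by at least $c_0$ per step, and never exceeds $K(\sigma+1)$. Hence all seeds are inactive after at most $2K\sigma/c_0=n/2$ steps, and so by time $n$. At least $K/2$ seeds have reached $\sigma$ at some time $m\in(n_0,n]$, and at that time
$$
m^\alpha\rho_m\ge n^{\alpha-1}\sigma=c_0n^\alpha/(4K).
$$
Choose the successive stages so that the right side tends to infinity. By Fatou's lemma, with probability at least $1/2$ this event occurs in infinitely many stages. □

**Proof of Theorem 3(b)** Use (7) with the distribution $\pi$ of Lemma 3. Following the game-playing method of Freund and Schapire [9], we let the source run exponential weighting over the seeds, with the summands of (7) as losses. By Lemma 3, each $x_i$ can be chosen so that the weighted mean of these losses is at least $c/K^2$. They lie in $[-1,1]$, so (1), rescaled and optimized in $\eta$, gives
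$$
\min_kR_k(n)\ge cn/K^2-\sqrt{2n\ln K}.\qquad\square
$$

**Proof of Theorem 4(b)** We use the game of Lemma 4 with $\sigma=n/(C_14^K)$. The first player's move at time $i$ is the vector of types $(a(q^{k,i}))_{k\le K}$. Let the second player choose $z_i$ by the strategy of that lemma, and draw $x_i$ from $\mu_{z_i}$. By some time $\nu\le n$, at least $K/3$ seeds have
$$
\sum_{i\le\nu}z_ia(q^{k,i})\ge\sigma.
$$
After the first such time, draw the samples from $(\mu_1+\mu_{-1})/2$.

By (8) with $\theta=0$,
$$
R_k(n)\ge c_0\sum_{i\le\nu}z_ia(q^{k,i})+Z_k,
$$
where $Z_k$ is a sum of martingale differences with $EZ_k^2\le n$. If $n\ge C16^K$, Chebyshev's inequality gives $\Pr\{Z_k<-c_0\sigma/2\}\le1/12$. The expected number of seeds with $R_k(n)\ge c_0\sigma/2$ is thus at least $K/3-K/12=K/4$. Some realization of $x^n$ attains this number. □

## 4 Remarks on Sequential Prediction

The two $\log\log n$ thresholds do not come from the communication constraint. Consider a forecaster who follows one of $N\ge2$ experts in each round and then sees all their losses. The losses lie in $[0,1]$ and are fixed in advance. The regret is the forecaster's total loss minus that of the best expert.

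**Corollary 1** *(a) There is a forecaster with budget $b$ whose regret is almost surely at most $o(n)$ on every loss sequence if and only if $\sum_n2^{-b(n)}/n<\infty$.*

*(b) For fixed $N$ and $\delta>0$ and a known horizon $n$, $\log\log n+O(1)$ bits suffice for regret $O(\sqrt{n\log\log n})$ with probability $1-\delta$. For any fixed $\alpha>0$, $\log\log n-O(1)$ bits are necessary for regret at most $n^{1-\alpha}$ with probability greater than $3/4$.*

**Proof.** For the direct parts, use blocks of length one and no headers. In Proposition 1, replace Lemma 1(a) by the greedy assignment in Step 2 of Proposition 2, whose error for arbitrary weights is at most $N\max_kw_k$. The doubling argument then proves sufficiency in (a). For (b), combine (1) with Proposition 2, taking $K$ to be a large multiple of $\log n$.

For the converses, give two experts the losses $(1+z)/2$ and $(1-z)/2$, where $z=\pm1$, and let the other experts copy one of them. The forecaster's loss minus $1/2$ is then $za/2$, where $a=\pm1$ records its choice. This replaces (8) in the proofs of Theorems 1(b) and 4(b). □

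For coding, we have not determined the number of bits needed for rates $n^{-\alpha}$ with $1/3\le\alpha\le1/2$ under the almost sure and fixed-time criteria. We have also not optimized the dependence on $M$ or the computational cost.

## Appendix

**Lemma 1** *Let $\pi$ be a distribution on $\mathcal G$.*

*(a) For any $w_1,\ldots,w_K\ge0$ there are $q^1,\ldots,q^K\in\mathcal G$ such that, for all $x\in[0,1]$,*
$$
\sum_kw_k\left(d(q^k,x)-d(\pi,x)\right)\le2M\max_kw_k .
$$
*(b) For every $N\ge2$ there is a distribution $\pi'$ on at most $N$ members of $\mathcal G$ such that $d(\pi',x)\le d(\pi,x)+C/N^2+1/n$ for all $x\in[0,1]$.*

**Proof.** We first apply the classical Fréchet–Hoeffding coupling. Let $Q$ have law $\pi$, and let $q_j(u)$, $0<u<1$, be the quantile function of $Q_j$. Then $q(u)\in\mathcal G$, and each of its entries is nondecreasing in $u$.

Put $Q_0=-\infty$ and $Q_{M+1}=\infty$. For $r>0$, the event $d(Q,x)\ge r^2$ is the disjoint union over $j$ of the events $\{Q_j\le x-r,\ Q_{j+1}\ge x+r\}$. The $j$th of these has probability at least
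$$
\left(\Pr\{Q_j\le x-r\}-\Pr\{Q_{j+1}<x+r\}\right)_+ .
$$
Equality holds for the quantile coupling, under which the two displayed events are nested. Integrating over $r^2$ gives
$$
\int_0^1d(q(u),x)\,du\le d(\pi,x).\tag{10}
$$

For (a), discard the zero weights and divide $(0,1)$ into consecutive intervals $I_k$ of lengths $w_k/W$, where $W=\sum_kw_k$. Let $v_k$ be the increase of $\sum_jq_j(u)$ over the interior of $I_k$, so that $\sum_kv_k\le M$. Take $q^k=q(u_k)$ for an interior point $u_k$ of $I_k$. By (2),
$$
w_kd(q^k,x)\le W\int_{I_k}d(q(u),x)\,du+2w_kv_k .
$$
Now sum over $k$ and use (10).

For (b), cut $(0,1)$ wherever $u+\sum_jq_j(u)$ passes a multiple of $(M+1)/N$. This gives at most $N$ intervals, each with $|I_k|+v_k\le(M+1)/N$. On each interval replace $q(u)$ by its average.

For fixed $x$, the index of the nearest codepoint, with ties broken consistently, is monotone in $u$. It is therefore constant on all but at most $M-1$ of the intervals. Where it is constant, the replacement does not increase the integral in (10), by Jensen's inequality. Each other interval adds at most $2|I_k|v_k\le C/N^2$. Rounding the averages to $\mathcal G$ adds at most $1/n$. □

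**Lemma 2** *There are codebooks $A,B$, distributions $\mu_1,\mu_{-1}$ on a set $\mathcal X_0\subset[0,1]$ of $M+2$ points, and $c_0\in(0,1]$ with the following properties. With $\overline d_z=\frac12(d(A,\mu_z)+d(B,\mu_z))$, we have $d(A,\mu_z)-\overline d_z=c_0z$. Moreover, every codebook $q$ has a type $a(q)\in\{-1,1\}$ such that*
$$
d(q,\mu_z)-\overline d_z\ge c_0z\,a(q)\qquad\text{for both }z=1\text{ and }z=-1.
$$

**Proof.** We work on a bounded interval and rescale it to $[0,1]$ at the end. For small $\delta>0$, let $\mu_z$ give masses proportional to $1+z\delta,\ 1,\ 1-z\delta$ to the points $-2,\ z\delta,\ 2$, and proportional to $1$ to each of $M-2$ further points $5,8,\ldots$. Let
$$
A=(-1,2,5,8,\ldots),\qquad B=(-2,1,5,8,\ldots).
$$
Under both $\mu_1$ and $\mu_{-1}$, every codepoint of $A$ and of $B$ is the centroid of its cell. Also,
$$
d(A,\mu_z)=\frac{2+3z\delta+\delta^2}{M+1},\qquad d(B,\mu_z)=\frac{2-3z\delta+\delta^2}{M+1}.
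$$
Before rescaling, we thus take $c_0=3\delta/(M+1)$.

Suppose $\delta<0.1$. A codebook whose entries are within $0.1$ of those of $A$ partitions the atoms as $A$ does. By the centroid property its distortion is at least that of $A$ under both distributions, and we give it type $1$. Codebooks within $0.1$ of $B$ likewise get type $-1$.

For $\delta=0$, an optimal codebook merges a closest pair among the $M+1$ equally likely atoms, so $A$ and $B$ are the only optimal codebooks. By compactness, all codebooks outside the two neighborhoods are worse by a fixed positive amount. For small $\delta$ they therefore satisfy $d(q,\mu_z)-\overline d_z\ge c_0$ for both $z$, and may be given either type. □

**Lemma 3** *There is a distribution $\pi$ on codebooks such that every distribution $w$ on at most $K$ codebooks satisfies*
$$
\max_{x\in[0,1]}\left(d(w,x)-d(\pi,x)\right)\ge c/K^2 .
$$

**Proof.** Again we rescale at the end. We use a truncated version of Student's law with two degrees of freedom (see [10]). Let $\mu$ have density $\frac12(1+t^2)^{-3/2}$ on $I=[-3^{-1/2},3^{-1/2}]$, and atoms of mass $1/4$ at $\pm\sqrt3$. Its mean is zero.

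For $t\in I$, the half-line $(-\infty,t]$ has mass $u=\frac12(1+t/\sqrt{1+t^2})$ and first moment $-\sqrt{u(1-u)}$. Splitting at $t$ and using the two centroids therefore reduces the mean squared error by exactly $1$, whatever $t$ is. Every nontrivial threshold partition of the support is of this form. Hence all the codebooks
$$
q(t)=\left(t-\sqrt{1+t^2},\ t+\sqrt{1+t^2}\right),\qquad t\in I,
$$
which consist of these centroids, are optimal for $M=2$.

For $M>2$, move half of the mass to $M-2$ equally likely atoms far from each other and from the origin, and add these points to $q(t)$. If the distances are large enough, an optimal codebook must devote one codepoint to each new atom. The $q(t)$ then remain optimal.

Let $\pi$ be the law of $q(t)$ for $t$ uniform on $I$, and put $\phi(x)=d(w,x)-d(\pi,x)$. Optimality gives $\int\phi\,d\mu\ge0$, so
$$
\max_x\phi(x)\ge\frac12\int|\phi|\,d\mu .
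$$

For $x\in I$ we have $d(q(t),x)=(|x-t|-\sqrt{1+t^2})^2$. It follows that $d(\pi,\cdot)$ has second derivative $2-4\sqrt{1+x^2}/|I|$ on $I$. On the other hand, $d(w,\cdot)$ has second derivative $2$ except at no more than $(M-1)K$ points. Thus $I$ splits into at most $MK$ intervals on each of which $\phi''\ge3$.

On such an interval of length $l$,
$$
\phi(y)-2\phi(y+l/3)+\phi(y+2l/3)\ge l^2/3
$$
for $y$ in its first third. Integrating shows that the integral of $|\phi|$ over the interval is at least $l^3/18$. By convexity, these integrals add up to at least $c/K^2$. The density of $\mu$ is bounded below on $I$, and the lemma follows. □

The last lemma concerns a vector balancing game of the kind studied by Spencer [11]. Its proof adapts the device of perturbing a maximum by a linear function, which is familiar from the theory of viscosity solutions [12].

**Lemma 4** *A position in $\mathbb Z^K$ starts at the origin. In each round the first player chooses $a\in\{-1,1\}^K$, the second player then chooses $z\in\{-1,1\}$, and the position moves by $za$. There is an absolute constant $C_1$ such that, for $\sigma\ge C_1\sqrt K$, the second player can force within $C_14^K\sigma$ rounds a position in which at least $K/3$ coordinates are at least $\sigma$.*

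**Proof.** All constants in this proof are absolute. A finite game of perfect information is determined, so it suffices to defeat each deterministic strategy of the first player. Fix such a strategy, extended arbitrarily to all rounds. A finite sequence $v$ of moves of the second player then determines its length $|v|$, the position $\sigma p(v)$, and the first player's next move $a(v)$.

Let $\psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\Gamma(y,s)=E\psi(y+\sqrt sZ)$, where $Z$ is standard normal. Then $\Gamma_s=\frac12\Gamma_{yy}$, and the derivatives $\Gamma_{yy}$ and $\Gamma_{yyy}$ are uniformly bounded.

Choose $s_0$ with $\Gamma(0,s_0)\ge0.45$. Set $\kappa=0.1/s_0$ and $\gamma=c_12^{-K}/\sqrt K$, where $c_1$ is a small constant. Maximize
$$
\sum_k\Gamma(p_k(v),s)-\kappa Ks-\gamma|v|/\sigma
$$
over all $v$ and $s\in[0,s_0]$. Because of the last term, the maximum is attained, say at $(v_0,s_1)$. The empty sequence with $s=s_0$ shows that the maximum is at least $0.35K$. Hence $|v_0|\le K\sigma/\gamma\le C_14^K\sigma$. If $s_1=0$, then $\sum_k\psi(p_k(v_0))\ge0.35K$, and $v_0$ reaches the required position.

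It remains to rule out $s_1>0$. In that case the derivative in $s$ is nonnegative at $s_1$. Put
$$
y(v)=p(v)-p(v_0),\qquad V(y)=\sum_k\Gamma(p_k(v_0)+y_k,s_1).
$$
The Hessian $\nabla^2V(0)$ is diagonal, has bounded entries, and has trace at least $2\kappa K$. Thus $H=\nabla^2V(0)-\kappa I$ satisfies
$$
\langle a,Ha\rangle\ge\kappa K,\qquad\|Ha\|\le C\sqrt K\qquad\text{for all }a\in\{-1,1\}^K.\tag{11}
$$
Let $W(y)=V(0)+\langle\nabla V(0),y\rangle+\frac12\langle y,Hy\rangle$. By Taylor's theorem, applied to each coordinate, there is a constant $\delta>0$ such that
$$
W(y)\le V(y)-\tfrac\kappa4\|y\|^2\qquad\text{for }\|y\|\le\delta.
$$

For each $\xi$ in the ball $\mathcal B=\{\xi:\|\xi\|\le\kappa\delta/8\}$, let $v_\xi$ maximize
$$
W(y(v))+\langle\xi,y(v)\rangle-\gamma|v|/\sigma
$$
subject to $\|y(v)\|\le\delta$, with ties broken in a fixed order. Write $y_\xi=y(v_\xi)$ and $a_\xi=a(v_\xi)$.

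Since $v_0$ maximizes $V(y(v))-\gamma|v|/\sigma$, comparing $v_\xi$ with $v_0$ gives $\frac\kappa4\|y_\xi\|^2\le\langle\xi,y_\xi\rangle$. Thus $\|y_\xi\|\le\delta/2$. As $\sqrt K/\sigma\le\delta/2$, both extensions of $v_\xi$ by one move satisfy the constraint. Neither has a larger value, and the quadratic term of the increment is positive by (11). Therefore
$$
\left|\langle\nabla V(0)+Hy_\xi+\xi,\ a_\xi\rangle\right|\le\gamma.\tag{12}
$$

We now show that (12) cannot hold for every $\xi\in\mathcal B$. Fix a sign vector $a$ and let $\mathcal B_a=\{\xi\in\mathcal B:a_\xi=a\}$. Suppose that $\xi$ and $\xi'=\xi+tHa$ both belong to $\mathcal B_a$, with $t>0$. Adding the two inequalities that express the optimality of $v_\xi$ and $v_{\xi'}$ gives $\langle\xi'-\xi,y_{\xi'}-y_\xi\rangle\ge0$. In other words, $\langle H(y_{\xi'}-y_\xi),a\rangle\ge0$. Subtracting the two instances of (12), we obtain
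$$
2\gamma\ge t\langle Ha,a\rangle\ge t\kappa K .
$$

By (11), every line parallel to $Ha$ thus meets $\mathcal B_a$ in a set of diameter at most $C\gamma$. The ratio of the volumes of the unit balls in dimensions $K-1$ and $K$ is $O(\sqrt K)$. By Fubini's theorem, $\mathcal B_a$ occupies at most a fraction $C\gamma\sqrt K=Cc_12^{-K}$ of $\mathcal B$. For small $c_1$, the $2^K$ sets $\mathcal B_a$ cannot cover $\mathcal B$. This contradiction shows that $s_1=0$. □
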